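\documentclass[twoside,11pt]{article}
\usepackage{geometry,booktabs,bm,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\rv}{\bm}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\model}{\mathcal M}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\CB}{CB}
\DeclareMathOperator{\Err}{Err}

\title{Uplift curve vs.\ causal profit: a sharp finite-sample analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uplift curve is the usual tool for deciding how many individuals a campaign should target, yet the guarantees that justify it are asymptotic. Verhelst et al.\ proved that it converges to the causal profit at a fixed treatment rate under unitary costs and benefits, and Gaussian limits are known under smoothness conditions. This paper proves a Dvoretzky--Kiefer--Wolfowitz inequality for the curve. Suppose that the test set has $N_0$ control and $N_1$ treated individuals, let $n=N_0N_1/(N_0+N_1)$, and let the profits have unit range. For every $\eps$ below an absolute constant, the largest error over all treatment rates exceeds $\eps$ with probability at most $(2+C(n\eps^2)^{-1/40})\exp(-2n\eps^2)$, where $C$ is absolute. The scores, the treatment effects and the ratio of the group sizes are arbitrary, and the costs may depend on the individual. No estimator can improve the constant $2$ in the exponent, nor, in balanced experiments, the leading constant $2$. We also give explicit confidence bands that are valid at every sample size.
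\end{abstract}

\paragraph{Keywords:}
Uplift modeling, Profit measure, Concentration inequality, Minimax estimation

\section{Introduction}
Consider a company that ranks its customers with a machine-learning model before a retention campaign. To choose how many of them to call, it draws the uplift curve of the model on a randomized test set and looks for its highest point. The treatment rate is then a function of the test data. A guarantee for this decision has to hold at all treatment rates together, and for the test set that is actually available, whose control group is often small.

\citet[Theorem~3]{verhelst} proved that the normalized uplift curve converges in probability to the causal profit of the campaign. Their theorem concerns one fixed treatment rate and gives no speed of convergence. It assumes continuous scores and a unitary cost-benefit matrix, and the extension to other matrices is left open. The strongest uniform result that we know of is due to \citet{liimai}. For an inverse-probability-weighted version of the curve, they prove a functional central limit theorem and construct asymptotically exact bands. They assume that the mean treatment effect is a continuous function of the rank. This typically fails for a model with finitely many scores, such as a tree.

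For the empirical distribution function, the law of large numbers and the functional central limit theorem are completed by the inequality of \citet{dkw}. Its optimal form, due to \citet{massart}, bounds the probability of a uniform error $\eps$ by $2e^{-2n\eps^2}$ for a sample of size $n$. We show that the uplift curve obeys a bound with the same two constants, up to a term that vanishes in the tail. The expression $2e^{-2n\eps^2}$ is also the bound of \citet{hoeffding} for the difference in means, which is the last point of the curve. Thus the whole curve has essentially the classical guarantee of its endpoint.

The contributions of this paper are:
\begin{itemize}
\item A finite-sample concentration inequality for the uplift curve and its cost-sensitive version, uniform over treatment rates, populations, models and group sizes (Theorem~\ref{thm:main}).
\item Confidence bands with explicit constants (Theorem~\ref{thm:explicit}), from which uniform convergence follows for every integrable cost-benefit matrix (Result~\ref{res:unbounded}).
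\item A lower bound for all estimators, which shows that both constants of the main inequality are optimal (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:background} fixes the setting. The upper bounds are stated in Section~\ref{sec:upper} and the lower bound is proved in Section~\ref{sec:lower}. Sections~\ref{sec:discussion} and~\ref{sec:related} cover limitations and earlier work, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendices~\ref{app:reduction} and~\ref{app:main}.

\section{Background}
\label{sec:background}
We work in the setting of \citet{verhelst}, extended to allow tied scores.

\subsection{Notation}
\begin{table}[ht]
\centering
\caption{Main symbols. Random variables are in bold.}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\rv x$, $\rv t$, $\rv y_t$ & Features, binary treatment, potential outcome\\
$\rv v_t=\CB_{\rv y_tt}(\rv x)$ & Profit under treatment $t$\\
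$\model(\rv x)$, $\rv u$ & Score, and rank in the population\\
$N_0,N_1$ & Sizes of the control and treated groups, $N=N_0+N_1$\\
$n=N_0N_1/N$ & Effective sample size\\
$\Phi$, $\phi$ & Standard normal distribution function and density\\
\bottomrule
\end{tabular}
\end{table}

The entry $\CB_{yt}(x)$ of the cost-benefit matrix is the profit from an individual with features $x$, treatment $t$ and outcome $y$. The test set consists of $N$ iid copies of $(\rv x,\rv y_0,\rv y_1)$ and a vector of treatments that is independent of them. This covers both independent coin flips and complete randomization. For each individual, we observe $\rv x$, $\rv t$ and $\rv y=\rv y_{\rv t}$, hence the profit $\rv v=\rv v_{\rv t}$. The model $\model$ is trained on independent data and is regarded as fixed.

We say that the profits have \emph{range} $R>0$ if $\rv v_t\in[l_t,l_t+R]$ for some constants $l_0,l_1$. The \emph{unitary value assumption} is the case $\rv v_t=1-\rv y_t$, for which $R=1$.

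\subsection{Causal profit}
An individual with score $m$ is given the rank
\[
\rv u=P(\model(\rv x)>m)+\rv e\,P(\model(\rv x)=m),
\]
where $\rv e$ is an independent uniform variable on $[0,1]$. The rank is uniform on $[0,1]$. Sorting by increasing rank is almost surely the same as sorting by decreasing score and breaking ties at random.

\begin{definition}
The \emph{causal profit} at treatment rate $\rho\in[0,1]$ is
\[
\Pi(\rho)=\E\big[(\rv v_1-\rv v_0)\,\I[\rv u\le\rho]\big].
\]
\end{definition}
For continuous scores, this is the quantity in Theorem~1 of \citet{verhelst}.

\subsection{Uplift curve and empirical profit curve}
\begin{definition}
Let $\bar{\rv v}_t(k)$ be the mean profit of the individuals with treatment $t$ among the $k$ best-ranked individuals of the test set. If there are none, it is set to an arbitrary fixed value in $[l_t,l_t+R]$. The \emph{empirical profit curve} and its \emph{maximal error} are
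\[
\widetilde\Pi(k)=k\big(\bar{\rv v}_1(k)-\bar{\rv v}_0(k)\big),
\qquad
\Err=\max_{1\le k\le N}\left|\frac1N\widetilde\Pi(k)-\Pi\Big(\frac kN\Big)\right|.
\]
\end{definition}
Under the unitary value assumption, with empty means set to $1$, $\widetilde\Pi$ is exactly the uplift curve of \citet{verhelst}.\footnote{The cost-sensitive formula in their Section~3.5 has the two groups in the opposite order. The order used here is the one that reduces to the uplift curve.}

\section{Concentration of the profit curve}
\label{sec:upper}
In Theorems~\ref{thm:main} and~\ref{thm:explicit}, probabilities are conditional on the vector of treatments before sorting. The group sizes $N_0,N_1\ge1$ are therefore constants.

\subsection{Main inequality}
\begin{theorem}
\label{thm:main}
There are absolute constants $C$ and $\eps_0>0$ with the following property. For every population, every model, every cost-benefit matrix with profits of range $R$, all $N_0,N_1\ge1$ and all $0<\eps\le\eps_0$,
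\[
P(\Err>R\eps)\le\Big(2+C(n\eps^2)^{-1/40}\Big)\,e^{-2n\eps^2}.
\]
\end{theorem}

In particular, the probability is at most $C'e^{-2n\eps^2}$ for an absolute constant $C'$. If the treatments are iid with $P(\rv t=1)=p\in(0,1)$, then $n/N\to p(1-p)$. The convergence theorem of \citet{verhelst} follows, now uniformly in $\rho$ and at the rate $N^{-1/2}$. Moreover, the treatment rate that maximizes $\widetilde\Pi$ loses at most $2\Err$ relative to the best of the rates $k/N$.

The proof is in Appendix~\ref{app:main}. The curve has two sources of error besides the outcomes: the score threshold is estimated, and each mean has a random denominator. We remove the first by writing the error as a convex combination of two processes indexed by fixed thresholds. The second is handled by a change of measure under which the denominators act almost linearly. On each side, the two processes then contribute leading factors $\Phi(x)$ and $\Phi(-x)$ for the same $x$. These add up to one, and the two sides give the constant $2$.

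\subsection{Explicit confidence bands}
We do not compute $C$ and $\eps_0$. For numerical use, we give two explicit bounds that hold for every $\eps$. The second concerns the version of the curve in which the groups are ranked separately \citep[see][]{devriendt}.

\begin{definition}
Let $g_t(j/N_t)$ be the total profit of the $j$ best-ranked individuals of group $t$, divided by $N_t$, and extend $g_t$ to $[0,1]$ by linear interpolation. The \emph{separate curve} is $g_1-g_0$, and $\Err_{\mathrm{sep}}=\sup_\rho|g_1(\rho)-g_0(\rho)-\Pi(\rho)|$.
\end{definition}

\begin{theorem}
\label{thm:explicit}
Let the profits have range $R$. Put $\kappa=1$ if each $\rv v_t$ takes only the values $l_t$ and $l_t+R$, and $\kappa=e$ otherwise. For all $\eps>0$,
\begin{align}
P(\Err>2.2\,R\eps)&\le4\kappa\,e^{-2n\eps^2},\label{eq:joint}\\
P(\Err_{\mathrm{sep}}>R\eps)&\le2\kappa\,(1+2n\eps^2)\,e^{-2n\eps^2}.\label{eq:sep}
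\end{align}
\end{theorem}

\begin{example}
A churn experiment has $90\,000$ treated and $10\,000$ control customers, so that $n=9000$. Under the unitary value assumption, \eqref{eq:joint} gives a $95\%$ band of half-width $0.0344$ around the normalized uplift curve, and \eqref{eq:sep} gives one of half-width $0.0176$ around the separate curve. For comparison, the leading term of Theorem~\ref{thm:main} equals $0.05$ at $\eps\approx0.0143$.
\end{example}

\subsection{Unbounded costs and benefits}
A truncation argument gives the convergence asked for in Section~3.5 of \citet{verhelst}, without boundedness.

\begin{result}
\label{res:unbounded}
Let the treatments be iid with $p\in(0,1)$, let $\rv v_0$ and $\rv v_1$ be integrable, and set empty means to zero. Then $\sup_{0<\rho\le1}|\widetilde\Pi(\lceil N\rho\rceil)/N-\Pi(\rho)|\to0$ in probability.
\end{result}
\begin{proof}
Since $\Pi$ is uniformly continuous, it suffices to show that $\Err\to0$. Write $\rv v_t=\rv v_t'+\rv v_t''$, where $\rv v_t'$ is $\rv v_t$ clipped to $[-M,M]$. Both $\widetilde\Pi$ and $\Pi$ are linear in the profits, and the error for $\rv v'$ tends to zero by \eqref{eq:joint}. The error for $\rv v''$ is at most
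\[
\max_{k,t}\frac{k}{\max(1,\rv n_t(k))}\cdot\frac1N\sum_{i=1}^N|\rv v''^{(i)}|+\E|\rv v_0''|+\E|\rv v_1''|,
\]
where $\rv n_t(k)$ counts treatment $t$ among the first $k$ individuals. The sorted treatments are still iid, so the maximum is bounded in probability by the strong law of large numbers, and it does not depend on $M$. By Markov's inequality, the display tends to zero in probability as $M\to\infty$, uniformly in $N$.
\end{proof}

\section{Uplift curve vs.\ other estimators}
\label{sec:lower}
One may hope to improve Theorem~\ref{thm:main} by reweighting, smoothing or adjusting for the features. The next theorem shows that this is not possible in the worst case.

\begin{theorem}
\label{thm:lower}
Let the treatments be iid with known $p\in(0,1)$, let $\rv x$ be real with $\model(x)=-x$, and let the unitary value assumption hold. For any sequence of estimators $\widehat\Pi_N$ and any $d>0$, define
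\[
\mathcal R(d)=\liminf_{N\to\infty}\ \sup_P\ P\Big(\sqrt{Np(1-p)}\,\max_k\big|\widehat\Pi_N(k)-\Pi(k/N)\big|>d\Big),
\]
where the supremum is over all populations. Then $\mathcal R(d)\ge2\Phi(-2d)$. If $p=1/2$, then
\[
\mathcal R(d)\ge2e^{-2d^2}-2e^{-8d^2}.
\]
\end{theorem}
\begin{proof}
We use the local asymptotic minimax theorem \citep[Theorem~8.11]{vdv} in the following form. Let $(P_\vartheta)$ be a smooth family of distributions with a common finite support and nonsingular Fisher information $\mathcal I$ at an interior point $\vartheta_0$, and let $H$ be a matrix. For all estimators $T_N$ and every neighborhood $V$ of $\vartheta_0$,
\[
\liminf_N\sup_{\vartheta\in V}P_\vartheta\big(\sqrt N\|T_N-H\vartheta\|_\infty>d\big)\ge P(\|\xi\|_\infty>d),
\qquad \xi\sim\mathcal N(0,H\mathcal I^{-1}H^T).
\]

For the first bound, let $\rv x$ be constant and take $S_t=P(\rv y_t=1)$ as parameters near $1/2$. Then $\Pi(1)=S_0-S_1$, and $\xi$ has variance $1/(4p(1-p))$.

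For the second, fix $m\ge2$ and $\delta\in(0,1)$, and let $\rv x\in\{1,\dots,2m\}$. Category $2j-1$ consists of persuadable individuals ($\rv y_0=1,\rv y_1=0$) and has mass $\omega_j$, where $\sum_j\omega_j=1-\delta$. Category $2j$ consists of do-not-disturb individuals ($\rv y_0=0,\rv y_1=1$) and has mass $\delta/m$. Take $\omega$ near the point with equal coordinates, and put $k_j=\lceil N(j-\delta/2)/m\rceil$. For large $N$, the rank $k_j/N$ falls inside category $2j$, so
\[
\Pi(k_j/N)=2(\omega_1+\dots+\omega_j)-k_j/N.
\]
Hence $\widehat\Pi_N$ yields estimators of the partial sums of $\omega$, with half its error. The factor $2$ cancels against $\sqrt{p(1-p)}=1/2$.

The outcome is a function of $(\rv x,\rv t)$. The information is therefore that of a multinomial observation with probabilities $\omega_j/(1-\delta)$, made with probability $1-\delta$. It follows that $\xi$ has covariance $(1-\delta)(\min(i,j)/m-ij/m^2)$, that is, $\xi_j=\sqrt{1-\delta}\,\mathbb B(j/m)$ for a Brownian bridge $\mathbb B$. Letting $\delta\to0$ and then $m\to\infty$ along powers of two, Kolmogorov's formula gives
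\[
\mathcal R(d)\ge P(\sup|\mathbb B|>d)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2d^2}\ge2e^{-2d^2}-2e^{-8d^2}.\qedhere
\]
\end{proof}

For the normalized uplift curve, Theorem~\ref{thm:main} gives $\mathcal R(d)\le(2+Cd^{-1/20})e^{-2d^2}$. Since $\log\Phi(-2d)\sim-2d^2$, its exponent is optimal for every $p$. For $p=1/2$, the ratio of its risk to the smallest possible risk tends to one as $d\to\infty$.

\section{Discussion and limitations}
\label{sec:discussion}
The results have three practical consequences.
\begin{itemize}
\item The treatment rate can be chosen on the test set, at little cost in the worst-case guarantee.
\item The guarantee depends on the design only through $n$, which lies between half the size of the smaller group and its full size.
\item Tied scores and abrupt changes in the treatment effect need no correction.
\end{itemize}

Several questions remain. We have not determined whether the term $C(n\eps^2)^{-1/40}$ or the restriction $\eps\le\eps_0$ can be removed, and the leading constant is shown to be optimal only for balanced experiments. The bounds do not adapt to the variance, so they are conservative for rare outcomes, where the asymptotic bands of \citet{liimai} can be narrower. Finally, the model is fixed, and the randomness of its training is not addressed.

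\section{Related work}
\label{sec:related}
\subsection{On inference for uplift curves}
\citet{imaili} study curves of this type under repeated sampling. \citet{yadlowsky} prove central limit theorems for rank-weighted treatment effects, whose efficiency bound is derived by \citet{guan}. \citet{sverdrup} prove a central limit theorem for multi-armed Qini curves. The functional limit of \citet{liimai} builds on the theory of induced order statistics \citep{bhattacharya}, and it allows unbounded outcomes with finite variance. Variance reduction and resampling are considered by \citet{bokelmann} and \citet{liuyuan}.

Non-asymptotic results exist for related quantities: the area under the uplift curve \citep{betlei}, predictive value curves without a treatment \citep{vemuri}, and the average treatment effect \citep{sandoval}. We know of no earlier finite-sample inequality with optimal constants for the whole uplift curve.

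\subsection{On the proof techniques}
We use the inequality of \citet{massart} in the one-sided form of \citet{reeve}. Reversing the outcomes of the control group is the class transformation of \citet{jaskowski}. The convexity argument that costs a factor $e$ is in the manner of \citet{bretagnolle}. Summing over short windows is the method of \citet{pickands}, and the gain from a normal approximation after tilting is the classical ``missing factor'' \citep{talagrand95}; see \citet{talagrand94} for sharp tails of general empirical processes. Lemma~\ref{lem:poisson} combines a known bound on binomial-to-Poisson ratios \citep[see][]{dumbgen} with a maximal inequality of \citet{harremoes}, and we recall the proofs of both. The lower bound reduces our problem to estimating a distribution function, whose asymptotic minimax theory is due to \citet{dkw}.

\section{Conclusion}
\label{sec:conclusion}
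The uplift curve estimates the causal profit uniformly over treatment rates, with a finite-sample tail bound whose exponent and leading constant are those of Massart's inequality. This holds for individual costs and benefits and requires no smoothness, and no other estimator has better constants in the worst case. An equally sharp bound that adapts to the variance would be a useful next step for churn applications.

\appendix

\section{Reduction to fixed thresholds and explicit bounds}
\label{app:reduction}
In the appendices, the treatments are fixed and we no longer use bold type. Put
\[
w_t=n/N_t,\qquad\sigma_t=2t-1,
\]
so that $w_0=N_1/N$, $w_1=N_0/N$ and $w_0+w_1=1$. Define $z=(v-l_1)/R$ for treated individuals and $z=1-(v-l_0)/R$ for controls. Let $P_t$ be the law of $(u,z)\in[0,1]^2$ in group $t$, with expectation $\E_t$. We write $\E[X;\Omega]$ for $\E[X\I[\Omega]]$, and set
\[
A_t(s)=\E_t[z;u\le s],\quad B_t(s)=\E_t[1-z;u\le s],\quad F_t=A_t+B_t,\quad a_t=A_t/F_t.
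\]
Here $F_t(s)=s$. Hats denote the empirical versions within group $t$. If $\hat F_t(s)=0$, then $\hat a_t(s)\in[0,1]$ is given by the convention on empty means, so that $\hat A_t=\hat a_t\hat F_t$ always holds. Finally, define
\begin{gather*}
\Delta=\hat F_1-\hat F_0,\qquad \hat c=w_1\hat a_1-w_0\hat a_0\in[-w_0,w_1],\\
L(s,c)=\sum_t\big(\hat A_t(s)-A_t(s)\big)-c\,\Delta(s),\qquad Z(s)=L(s,\hat c(s)).
\end{gather*}
Let $\bar Z$ be the process $Z$ computed from the outcomes $1-z$ and the means $1-\hat a_t$.

\begin{lemma}
\label{lem:reduction}
Let $s$ be the $k$th smallest rank in the test set. Then $e_k=(\widetilde\Pi(k)/N-\Pi(k/N))/R$ is a convex combination of $Z(s)$ and $-\bar Z(s)$.
\end{lemma}
\begin{proof}
Put $\rho=k/N=w_0\hat F_1(s)+w_1\hat F_0(s)$ and $H=A_0+A_1$. The constants $l_t$ cancel, so $e_k=\rho(\hat a_0(s)+\hat a_1(s))-H(\rho)$. Since $\rho-\hat F_t(s)=-\sigma_tw_t\Delta(s)$, we have
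\[
Z(s)=\rho\big(\hat a_0(s)+\hat a_1(s)\big)-H(s).
\]
The same identity for $1-z$ gives $-\bar Z(s)=Z(s)+2(s-\rho)$. The function $H$ is nondecreasing and $2$-Lipschitz, so $H(s)-H(\rho)=2\gamma(s-\rho)$ for some $\gamma\in[0,1]$. Thus $e_k=(1-\gamma)Z(s)-\gamma\bar Z(s)$.
\end{proof}

We next control the deviations
\[
D_t^\pm=\sup_s\max\big\{0,\ \pm(\hat A_t-A_t)(s),\ \mp(\hat B_t-B_t)(s)\big\},\qquad D_t=\max(D_t^+,D_t^-).
\]
We use the following inequality \citep[Corollary~2]{reeve}: if $\hat H$ is the empirical distribution function of $m$ iid variables with distribution function $H$, then $P(\sup(\hat H-H)>d)\le e^{-2md^2}$ for all $d\ge0$.

To pass from binary to general outcomes, replace each $z$ by a conditionally independent Bernoulli variable with mean $z$, and mark the resulting statistics with a circle. The functions $A_t,B_t$ are unchanged, and $D_t^\pm\le\E[D_t^{\pm\circ}\mid\text{data}]$ by Jensen's inequality. Whenever $0\le Y\le\E[Y^\circ\mid\text{data}]$, a second application of Jensen's inequality gives
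\begin{equation}
\label{eq:transfer}
P(Y^2>y)\le\E\big((Y^\circ)^2-y+1\big)_+=\int_{y-1}^\infty P\big((Y^\circ)^2>v\big)\,dv.
\end{equation}

\begin{lemma}
\label{lem:fold}
Let $P_t$ be any law on $[0,1]^2$, with $u$ not necessarily uniform, and let $y\ge0$.
\begin{enumerate}
\item[(a)] If $z$ is binary, then $P(2N_t(D_t^\pm)^2>y)\le e^{-y}$.
\item[(b)] In general, $P(2N_tD_t^2>y)\le2e^{1-y}$.
\item[(c)] If $F_t(s)>0$, then $|\hat a_t(s)-a_t(s)|\le D_t/F_t(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $H$ be the distribution function of the variable that equals $u$ if $z=1$ and $3-u$ if $z=0$. Then $(\hat A_t-A_t)(s)$ is the value of $\hat H-H$ at $s$, and $(B_t-\hat B_t)(s)$ is its left limit at $3-s$. So $D_t^+\le\sup(\hat H-H)$. Exchanging $z$ and $1-z$ handles $D_t^-$. Part (b) follows from (a) and \eqref{eq:transfer}. For (c), the relation $\hat a_t\hat B_t=(1-\hat a_t)\hat A_t$ gives
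\[
F_t\hat a_t-A_t=\hat a_t(B_t-\hat B_t)+(1-\hat a_t)(\hat A_t-A_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Since $F_0=F_1$,
\[
Z=\sum_t\big[(1-\sigma_t\hat c)(\hat A_t-A_t)-\sigma_t\hat c\,(\hat B_t-B_t)\big].
\]
Considering the two signs of $\hat c$ gives $|Z|\le D_0+D_1+2\max(w_1D_0,w_0D_1)$, and the same bound holds for $|\bar Z|$. By Lemma~\ref{lem:fold}, both inequalities $D_t\le\sqrt{w_t}\,\eps$ hold except with probability $4\kappa e^{-2n\eps^2}$. As $\sqrt{w_0}+\sqrt{w_1}\le\sqrt2$ and $(1-w)\sqrt w\le2/\sqrt{27}$, Lemma~\ref{lem:reduction} then gives $\Err/R\le(\sqrt2+4/\sqrt{27})\eps<2.2\,\eps$. This is \eqref{eq:joint}.

For \eqref{eq:sep}, let $g_t^z$ be the curve $g_t$ computed from $z$. Then $g_1-g_0-\Pi=R\sum_t(g_t^z-A_t)$. Both $g_t^z(\rho)$ and $\rho-g_t^z(\rho)$ are nondecreasing, and $g_t^z(\hat F_t(\rho))=\hat A_t(\rho)$. If $\rho\le\hat F_t(\rho)$, then $g_t^z(\rho)\le\hat A_t(\rho)$. Otherwise $\rho-g_t^z(\rho)\ge\hat B_t(\rho)$. In both cases $g_t^z-A_t\le D_t^+$, and symmetrically $A_t-g_t^z\le D_t^-$. By the Cauchy--Schwarz inequality,
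\[
2n(D_0^\pm+D_1^\pm)^2\le2N_0(D_0^\pm)^2+2N_1(D_1^\pm)^2.
\]
For binary $z$, the right side is stochastically smaller than a sum of two independent standard exponential variables, whose tail is $(1+y)e^{-y}$. For general $z$, \eqref{eq:transfer} multiplies this bound by $e$ when $y\ge1$, and the resulting bound is trivial when $y<1$. Take $y=2n\eps^2$ and add the two signs.
\end{proof}

\section{Proof of the main inequality}
\label{app:main}
The proof of Theorem~\ref{thm:main} rests on four lemmas. Fix $h\in\{4\eps,-4\eps\}$, whose sign selects the upper or the lower tail, and put
\[
\lambda=nh,\qquad\ell_t=hw_t=\lambda/N_t,\qquad\theta=4\sqrt n\,\eps,\qquad T=\theta^{1/16}.
\]
Then $N_t\ell_t^2=\theta^2w_t$ and $2n\eps^2=\theta^2/8$, and the inequality $\operatorname{sign}(h)Z>\eps$ reads $\lambda Z>\theta^2/4$. We also put
\[
G=w_0A_0+w_1A_1,\qquad b=h(w_0^2+w_1^2)/12.
\]
The letter $K$ denotes absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute as well. In particular, they do not depend on $w_t$. Until the last proof, we assume that $\eps$ is below a small absolute constant and that $\theta$ is above a large one.

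\subsection{A maximal inequality on an interval}
\begin{lemma}
\label{lem:poisson}
Under a law $Q$, let the individuals be independent, with law $Q_t$ in group $t$ and continuously distributed ranks. Let $Q_t(s_0<u\le s_1)\le\eta\le1/4$. For bounded functions $f_0,f_1$ and a continuous function $g$, define
\begin{align*}
X(s)&=\sum_{i:\,s_0<u_i\le s}f_{t_i}(z_i)-g(s),\qquad s\in[s_0,s_1],\\
\chi(X)&=\sup_s\Big\{\sum_tN_t\E_{Q_t}[e^{f_t}-1;\,s_0<u\le s]-g(s)\Big\},\\
J&=\sum_tN_t\E_{Q_t}[f_te^{f_t}-e^{f_t}+1;\,s_0<u\le s_1].
\end{align*}
Then, for all $y$,
\begin{align}
Q(\sup X>\chi(X)+y)&\le2e^{-y},\label{eq:ville}\\
\E_Qe^{\sup X}&\le(1-\eta)^{-2}e^{\chi(X)}\big(1+J+\log(2+2J)\big).\label{eq:entropy}
\end{align}
\end{lemma}
\begin{proof}
Let $\varphi(v)=\log\frac{1-v}{1-q}$. The logarithm of the ratio of the $\mathrm{Bin}(m,q)$ and $\mathrm{Poisson}(mq)$ probabilities at $k\le m$ is
\[
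\sum_{j=0}^{k-1}\varphi(j/m)-m\int_0^q\varphi(v)\,dv.
\]
This is at most $\varphi(0)=-\log(1-q)$, because $\varphi$ decreases and vanishes at $q$. At the cost of a factor $(1-\eta)^{-2}\le2$, we may therefore replace the individuals in the interval by independent Poisson processes with intensities $N_tQ_t$.

In the Poisson model, $Y(s)=e^{X(s)}/\E e^{X(s)}$ is a square-integrable martingale with $Y(s_0)=1$, and $\E e^{X(s)}\le e^{\chi(X)}$. Write $Y^*=\sup Y$ and $Y_1=Y(s_1)$. Doob's inequality $vP(Y^*\ge v)\le\E[Y_1;Y^*\ge v]$ gives \eqref{eq:ville}. Dividing it by $v$ and integrating over $v\ge1$ gives, for $\mu=\E Y^*<\infty$,
\[
\mu-1\le\E[Y_1\log Y^*]\le\E[Y_1\log Y_1]+\log\mu=J+\log\mu.
\]
The second step is Jensen's inequality under the law with density $Y_1$. Under that law the intensities are $e^{f_t}N_tQ_t$, which gives the last step. As $\log\mu\le\mu/2$, we get $\mu\le2+2J$, and \eqref{eq:entropy} follows.
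\end{proof}

\subsection{A Laplace transform at a fixed threshold}
Fix $s\in[1/64,1]$ and omit it from the notation. Define
\begin{gather*}
\alpha_t=A_t-\tfrac12,\qquad\beta_t=\E_t[z(1-z);u\le s],\qquad c=w_1a_1-w_0a_0,\\
m_t=\E_t[e^{\ell_tz}\mid u\le s],\qquad
\tilde a_t=\E_t[ze^{\ell_tz}\mid u\le s]/m_t,\qquad
\tilde c=w_1\tilde a_1-w_0\tilde a_0.
\end{gather*}
The variable $z\I[u\le s]$ has variance $1/4-\alpha_t^2-\beta_t$, and its covariance with $\I[u\le s]$ is $(1-s)A_t$. Since $\sum_t\sigma_tw_tA_t=sc$, we obtain
\begin{equation}
\label{eq:variance}
\sum_tw_t\Var_t\big((z-\sigma_tc)\I[u\le s]\big)=\frac14-\sum_tw_t(\alpha_t^2+\beta_t)-s(1-s)c^2.
\end{equation}
The left side is $n\Var L(s,c)$. The next lemma is an exponential version of this identity, in which the deficit is measured by
\[
\Gamma(s)=\theta^2\Big\{\sum_tw_t\Big[\Big(\alpha_t+\frac{\ell_t}{12}\Big)^2+\frac{\ell_t^2}{288}+\beta_t\Big]+s(1-s)c^2\Big\}.
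\]
Using $\sum_tw_t\ell_t^2\ge4\eps^2$ and $s\ge1/64$ for the first inequality below, and convexity for the second, we have
\begin{gather}
\theta^2\Big\{\sum_tw_t(\alpha_t^2+\beta_t)+(1-s)c^2+\eps^2\Big\}\le K\Gamma(s),\label{eq:gamma1}\\
\theta^2\big(G(s)-\tfrac12+b\big)^2\le\Gamma(s).\label{eq:gamma2}
\end{gather}

\begin{lemma}
\label{lem:laplace}
We have $\tilde c=c+O(\eps)$ and
\[
\log\E e^{\lambda L(s,\tilde c)}\le\frac{\theta^2}8-(1-K\eps)\frac{\Gamma(s)}2.
\]
\end{lemma}
\begin{proof}
Write $\Lambda(c')=\log\E e^{\lambda L(s,c')}$, and let $\psi_A(\ell)=\log(1-A+Ae^\ell)-A\ell$. We bound $\Lambda(0)$ first, and then $\Lambda(\tilde c)-\Lambda(0)$.

For $z\in[0,1]$, strong convexity gives $e^{\ell z}\le1+z(e^\ell-1)-\frac12\ell^2e^{-|\ell|}z(1-z)$. Therefore
\[
\Lambda(0)\le\sum_tN_t\big\{\psi_{A_t}(\ell_t)-\tfrac12\ell_t^2e^{-2|\ell_t|}\beta_t\big\}.
\]
A Bernoulli variable with mean $1/2+\alpha$ has second, third and fourth cumulants $1/4-\alpha^2$, $-\alpha/2+2\alpha^3$ and $-1/8+O(\alpha^2)$. The fifth derivative of $\psi_A$ is uniformly bounded. Taylor's formula gives
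\[
\psi_{1/2+\alpha}(\ell)=\frac{\ell^2}8-\frac{\ell^2}2\Big[\Big(\alpha+\frac\ell{12}\Big)^2+\frac{\ell^2}{288}\Big]+O\big(|\ell|^3(\alpha^2+\ell^2)\big).
\]
With \eqref{eq:gamma1}, this yields
\begin{equation}
\label{eq:lambda0}
\Lambda(0)\le\frac{\theta^2}8-\frac{\Gamma-\theta^2s(1-s)c^2}2+K\eps\Gamma.
\end{equation}

Let $\nu=|c|+|w_1-w_0|+\sum_tw_t\beta_t+\eps$. The identity $(w_1-w_0)/2=sc-\sum_t\sigma_tw_t\alpha_t$ and \eqref{eq:gamma1} imply
\begin{equation}
\label{eq:nu}
\theta^2(1-s)\nu^2\le K\Gamma.
\end{equation}
The two quantities
\begin{align*}
d_1&=\sum_t\sigma_tw_t^2\E_t[z^2\mid u\le s]=w_1c+(w_1-w_0)w_0a_0-\sum_t\sigma_tw_t^2\beta_t/s,\\
d_2&=\sum_t\sigma_tw_t^2a_t^2=c\,(w_1a_1+w_0a_0)
\end{align*}
are $O(\nu)$. Expanding in $h$, we find
\begin{equation}
\label{eq:expansions}
\begin{aligned}
(m_1-m_0)/h&=c+hd_1/2+O(\eps^2)=c+O(\eps\nu),\\
\tilde c&=c+h(d_1-d_2)+O(\eps^2)=c+O(\eps\nu).
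\end{aligned}
\end{equation}

Under the law with density proportional to $e^{\lambda L(s,0)}$, the indicators $\I[u_i\le s]$ are independent, with mean $q_t=sm_t/(1-s+sm_t)$ in group $t$. Hence
\[
\Lambda(\tilde c)-\Lambda(0)=-\lambda\tilde c\,(q_1-q_0)+\sum_tN_t\psi_{q_t}(-\sigma_t\ell_t\tilde c).
\]
We have $q_1-q_0=(1+O(\eps))s(1-s)(m_1-m_0)$ and $q_t(1-q_t)=(1+O(\eps))s(1-s)$. Also $\psi_q(\ell)\le e^{|\ell|}q(1-q)\ell^2/2$, because $|\psi_q'''|\le\psi_q''$. Inserting \eqref{eq:expansions} gives
\[
\Lambda(\tilde c)-\Lambda(0)\le\theta^2s(1-s)\big(-c^2+c^2/2+K\eps\nu^2\big).
\]
Add this to \eqref{eq:lambda0} and use \eqref{eq:nu}.
\end{proof}

\subsection{The contribution of one window}
We cut $[1/64,1]$ at two families of points.
\begin{itemize}
\item The first family starts at $1/64$ and moves from $s$ to $s+\theta^{-1/2}\max(1-s,\theta^{-2})$, stopping at $1$. It has at most $K\theta^{1/2}\log\theta$ points.
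\item For each multiple of $T/\theta^2$ in $[G(1/64),G(1)]$, the second family contains one point at which the continuous nondecreasing function $G$ takes this value.
\end{itemize}
A \emph{window} is an interval $I=(s_0,s_1]$ between consecutive cut points. There are at most $K\theta^2$ windows. With $\delta=s_1-s_0$, each of them satisfies
\begin{equation}
\label{eq:window}
\delta\le T^{-8}\max(1-s_0,\theta^{-2}),\qquad\theta^2\big(G(s_1)-G(s_0)\big)\le T.
\end{equation}

\begin{lemma}
\label{lem:window}
For every window $I=(s_0,s_1]$,
\[
e^{\theta^2/8}\,P\Big(\sup_I\lambda Z>\frac{\theta^2}4\Big)\le\Big(1+\frac{K\log T}T\Big)\frac T{\theta\sqrt{2\pi}}\,e^{-\Gamma(s_0)/2}+Ke^{-T^2/8}.
\]
\end{lemma}
\begin{proof}
In this proof, $\alpha_t,\beta_t,\tilde a_t,c,\tilde c$ and $\Gamma$ are evaluated at $s_0$. For $s\in I$, let $\delta_t(s)=A_t(s)-A_t(s_0)\in[0,\delta]$. By \eqref{eq:window} and \eqref{eq:gamma1},
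\begin{equation}
\label{eq:small}
\theta^2\sum_tw_t\delta_t(s)\le T,\qquad
\theta^2\delta\Big(\sum_tw_t\alpha_t^2+c^2+\eps^2\Big)\le KT^{-8}(1+\Gamma).
\end{equation}

\emph{Step 1: change of measure.}
Let $Q$ have density proportional to $e^{\lambda L(s_0,\tilde c)}$. The individuals remain independent, and $Q_t$ has density $\exp\{\ell_t(z-\sigma_t\tilde c)\I[u\le s_0]\}/M_t$ with respect to $P_t$. The normalizing constants satisfy
\begin{equation}
\label{eq:M}
M_t=1+\ell_t\big(\tfrac12+\alpha_t-\sigma_ts_0\tilde c\big)+O(\ell_t^2),\qquad
M_1-M_0=hs_0(c-\tilde c)+O(\eps^2)=O(\eps^2).
\end{equation}
On $I$ we have $\lambda Z-\theta^2/4=W+X_1+X_2+X_3$, where
\begin{align*}
W&=\lambda L(s_0,\tilde c)-\theta^2/4,&
X_1(s)&=\lambda\big(L(s,0)-L(s_0,0)\big),\\
X_2(s)&=-\lambda\tilde c\,\big(\Delta(s)-\Delta(s_0)\big),&
X_3(s)&=-\lambda\big(\hat c(s)-\tilde c\big)\Delta(s).
\end{align*}
Put $X_1^*=\sup_IX_1$, $X_j^*=\sup_I|X_j|$ for $j=2,3$, and $X^*=X_1^*+X_2^*+X_3^*$. By Lemma~\ref{lem:laplace},
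\begin{equation}
\label{eq:tilt}
e^{\theta^2/8}P\Big(\sup_I\lambda Z>\frac{\theta^2}4\Big)\le e^{-(1-K\eps)\Gamma/2}\,\E_Q\big[e^{-W};\,W>-X^*\big].
\end{equation}

\emph{Step 2: the linear terms.}
On $\{u\in I\}$ we have $Q_t=P_t/M_t$. Thus Lemma~\ref{lem:poisson} applies to multiples of $X_1$ and $X_2$, with $\eta=2T^{-8}$. For $r\in\{1,8\}$, the inequality $e^{r\ell z}-1\le z(e^{r\ell}-1)$ and \eqref{eq:M} give
\begin{align*}
\chi(rX_1)&\le\sup_s\sum_tN_t\delta_t(s)\Big(\frac{e^{r\ell_t}-1}{M_t}-r\ell_t\Big)\\
&\le\theta^2\sum_tw_t\delta_t(s_1)\Big(\frac{r^2-r}2+K(|\alpha_t|+|c|+\eps)\Big).
\end{align*}
By \eqref{eq:small}, together with the Cauchy--Schwarz inequality when $r=1$,
\begin{equation}
\label{eq:X1}
\chi(8X_1)\le KT,\qquad\chi(X_1)\le KT^{-7/2}\sqrt{1+\Gamma}.
\end{equation}
For $1\le|r|\le1/\eps$, we use \eqref{eq:M}, \eqref{eq:small} and $|\lambda|\eps^2=\theta^2\eps/4$ to get
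\begin{equation}
\label{eq:X2}
\begin{aligned}
\chi(rX_2)&\le\delta\,\Big|\sum_t\frac{N_t}{M_t}\big(e^{-r\sigma_t\ell_t\tilde c}-1\big)\Big|\\
&\le K\delta\big(|r\tilde c\lambda|\eps^2+r^2\theta^2\tilde c^2\big)\le Kr^2T^{-8}(1+\Gamma).
\end{aligned}
\end{equation}

\emph{Step 3: the nonlinear term.}
Let $F_t^Q,a_t^Q,D_t^Q$ be the quantities of Appendix~\ref{app:reduction} for the laws $Q_t$, and put $\zeta=\sqrt n\max_tD_t^Q$. Since $n\le N_t$, Lemma~\ref{lem:fold}(b) gives
\begin{equation}
\label{eq:zeta}
Q(\zeta>y)\le4e^{1-2y^2},\qquad y\ge0.
\end{equation}
For $s\in I$ we have $F_t^Q(s)=1-(1-s)/M_t\ge1/128$. By \eqref{eq:M} and \eqref{eq:gamma1},
\[
\sqrt n\,|\Delta(s)|\le4\zeta+K\sqrt n\,\eps^2\le K(\zeta+\sqrt\Gamma).
\]
The choice of $Q$ ensures that $a_t^Q(s_0)=\tilde a_t$. Consequently,
\[
a_t^Q(s)-\tilde a_t=\frac{\delta_t(s)-\tilde a_t(s-s_0)}{M_tF_t^Q(s)},\qquad M_tF_t^Q(s)=s+O(\eps).
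\]
Multiply by $\sigma_tw_t$ and sum over $t$. The terms in $s-s_0$ add up to $-\tilde c(s-s_0)/s+O(\eps\delta)$. With Lemma~\ref{lem:fold}(c), $\theta/\sqrt n=4\eps$ and \eqref{eq:small}, we obtain
\[
\theta|\hat c(s)-\tilde c|\le K\eps\zeta+K\theta\Big(\sum_tw_t\delta_t(s)+\delta(|c|+\eps)\Big)\le K\eps\zeta+KT^{-8}\sqrt{1+\Gamma}.
\]
Since $|\lambda|=\theta\sqrt n$, it follows that
\begin{equation}
\label{eq:X3}
X_3^*\le K(\eps+T^{-8})(1+\Gamma+\zeta^2).
\end{equation}

\emph{Step 4: windows with $\Gamma>T^2$.}
Integrating \eqref{eq:ville} for $8X_1$ and $\pm8X_2$ gives $\E_Qe^{6X_1^*}\le e^{KT}$ and $\E_Qe^{6X_2^*}\le Ke^{KT^{-8}\Gamma}$. By \eqref{eq:zeta} and \eqref{eq:X3}, $\E_Qe^{6X_3^*}\le Ke^{K(\eps+T^{-8})\Gamma}$. As $\eps$ is small and $T$ is large, H\"older's inequality gives, for every window,
\begin{equation}
\label{eq:crude}
\E_Qe^{2X^*}\le e^{KT+\Gamma/4}.
\end{equation}
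The right side of \eqref{eq:tilt} is thus at most $e^{-(1-K\eps)\Gamma/2}\E_Qe^{X^*}\le e^{KT-\Gamma/4}$. This proves the lemma when $\Gamma>T^2$.

\emph{Step 5: windows with $\Gamma\le T^2$.}
Now $\eps\le KT^{-15}$ by \eqref{eq:gamma1}. Let $\Omega=\{\zeta\le T,\ X_2^*\le1/T\}$. For $r=\pm T^3$, \eqref{eq:X2} gives $\chi(rX_2)\le K$. So \eqref{eq:ville} and \eqref{eq:zeta} give $Q(\Omega^c)\le Ke^{-T^2}$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, the event $\Omega^c$ contributes at most
\[
\E_Q[e^{X^*};\Omega^c]\le Ke^{KT+T^2/8-T^2/2}\le Ke^{-T^2/8}
\]
to \eqref{eq:tilt}. On $\Omega$ we have $X^*\le X_1^*+K/T$ by \eqref{eq:X3}. Also, $\Omega$ is contained in the event $\Omega'$ that at most a fraction $1/T$ of each group has its rank in $I$. Indeed, this fraction is at most $\delta/M_t+4\zeta/\sqrt n$, and $\sqrt n\ge\theta=T^{16}$.

Let $\mathcal F$ be generated by the indices and the data of the individuals with rank in $I$. Both $X_1^*$ and $\Omega'$ are $\mathcal F$-measurable. Given $\mathcal F$, the variable $W$ is a constant plus the sum of the independent terms $\ell_t(z-\sigma_t\tilde c)\I[u\le s_0]$ of the other individuals. Their laws $Q_t(\,\cdot\mid u\notin I)$ are within $K(\eps+\delta)$ of $P_t$ in total variation. By \eqref{eq:variance} and \eqref{eq:gamma1}, the conditional variance $V$ of $W$ satisfies $V\ge\theta^2(1/4-K/T)$ on $\Omega'$.

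Each term is bounded by $K\eps$. By the Berry--Esseen theorem, the conditional distribution function of $W$ is uniformly within $K\eps/\sqrt V$ of a normal one with variance $V$. An interval of length $y$ therefore has conditional probability at most $(y+K\eps)/\sqrt{2\pi V}$. For every real $x$, on $\Omega'$,
\begin{align*}
\E_Q[e^{-W};W>-x\mid\mathcal F]&=e^x\int_0^\infty e^{-y}\,Q(-x<W\le-x+y\mid\mathcal F)\,dy\\
&\le\Big(1+\frac KT\Big)\frac{2e^x}{\theta\sqrt{2\pi}}.
\end{align*}
We apply this with $x=X_1^*+K/T$.

It remains to bound $\E_Qe^{X_1^*}$ by \eqref{eq:entropy}. Since $fe^f-e^f+1\le e^{|f|}f^2/2$ and $z^2\le z$, \eqref{eq:small} gives $J\le(1+K\eps)T/2$. By \eqref{eq:X1}, $\chi(X_1)\le K/T$. Hence $\E_Qe^{X_1^*}\le T/2+K\log T$. Inserting these bounds into \eqref{eq:tilt}, and noting that $\eps\Gamma\le K/T$, completes the proof.
\end{proof}

\subsection{Summing over the windows}
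\begin{lemma}
\label{lem:sum}
We have
\[
e^{\theta^2/8}\,P\Big(\sup_{[0,1]}\lambda Z>\frac{\theta^2}4\Big)\le\Phi\big(\theta(G(1)-\tfrac12+b)\big)+\frac{K\log T}T.
\]
\end{lemma}
\begin{proof}
Since $L$ is affine in its second argument, $\lambda Z(s)\le\max_\pm\lambda L(s,\pm1)$. On $[0,1/64]$, apply Lemma~\ref{lem:poisson} to these two centered processes with $Q=P$. The inequality $e^f-1-f\le f^2$ for $|f|\le1$ gives $\chi\le\sum_tN_t(2\ell_t)^2/64=\theta^2/16$. This interval contributes at most $4e^{-\theta^2/16}$ to the left side.

For the rest of $[0,1]$, we add the bounds of Lemma~\ref{lem:window}. The terms $Ke^{-T^2/8}$ sum to at most $K/T$. The main terms of the windows that start at a point of the first family sum to at most $K\theta^{-1/2}T\log\theta\le K/T$.

For the remaining windows, the numbers $x_I=\theta(G(s_0)-1/2+b)$ are distinct points of an arithmetic progression with step $T/\theta$, and none exceeds $x=\theta(G(1)-1/2+b)$. By \eqref{eq:gamma2}, their main terms sum to at most
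\[
\Big(1+\frac{K\log T}T\Big)\sum_I\frac T\theta\,\phi(x_I)\le\Big(1+\frac{K\log T}T\Big)\Big(\Phi(x)+\frac{KT}\theta\Big).
\]
The last step compares a Riemann sum with its integral, using that $\phi$ has bounded variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose absolute constants $\eps_0$ and $\theta_0$ such that the preceding lemmas hold for $\eps\le\eps_0$ and $\theta\ge\theta_0$. For $\theta<\theta_0$, the claimed bound exceeds one if $C$ is large enough. Let $\theta\ge\theta_0$.

By Lemma~\ref{lem:reduction}, if $\operatorname{sign}(h)e_k>\eps$ for some $k$, then $\sup\lambda Z>\theta^2/4$ or $\sup(-\lambda)\bar Z>\theta^2/4$. Apply Lemma~\ref{lem:sum} to $(z,h)$ and to $(1-z,-h)$. In the second application, $G(1)$ becomes $1-G(1)$ and $b$ becomes $-b$. With $x=\theta(G(1)-1/2+b)$, we obtain
\[
P\Big(\max_k\operatorname{sign}(h)e_k>\eps\Big)\le\Big(\Phi(x)+\Phi(-x)+\frac{K\log T}T\Big)e^{-\theta^2/8}.
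\]
Here $\Phi(x)+\Phi(-x)=1$ and $(\log T)/T\le K\theta^{-1/20}\le K(n\eps^2)^{-1/40}$. Adding the bounds for the two signs of $h$ proves the theorem.
\end{proof}

\end{document}
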